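# Joint Training without Negative Transfer in Sequential Tasks with Unknown Shared Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for multitask reinforcement learning usually assume that the learner knows which tasks are related and how, and they control only the sum of the regrets. We remove both restrictions for $P$ stationary MDPs with $d$-dimensional linear transitions, a class that contains multitask MatrixRL. Over $N$ episodes of horizon $H$ with i.i.d. initial states, our algorithm gives *every task* regret $\widetilde O(Hd\sqrt N)$, the minimax rate for learning alone. On the same run, *every group* $G$ of tasks has total regret $\widetilde O\big((d\sqrt{r|G|}+|G|\sqrt{rd})H\sqrt N\big)$, where $r$ is the dimension of the representation that $G$ shares. The algorithm knows neither the groups nor their ranks, and it needs no diversity or coverage condition. The result extends to any notion of task relatedness, with metric entropy in place of the parameter count. We also show how to protect an arbitrary multitask algorithm against negative transfer, and we prove that protection and benefit are incompatible when initial states are chosen adaptively. The upper bounds hold up to an additive $\widetilde O(\mathrm{poly}(d,H))$ per task.

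## 1 Introduction

A reinforcement learning (RL) agent pays for its data with its mistakes. When there are many tasks, it is natural to train on them jointly, so that a mistake made in one need not be repeated in the others. The hazard is *negative transfer*: a task may end up worse off than if it had been learned alone.

Pacchiano, Nachum, Tripuraneni and Bartlett [1] quantified the benefit of joint training in the MatrixRL model [2]. There, task $p$ has transition probabilities $\phi(s,a)^\top M^{(p)}\psi(s')$ with $M^{(p)}\in\mathbb R^{d\times d'}$. If $M^{(p)}=BA^{(p)}$ for a common $B\in\mathbb R^{d\times r}$, their Shared-MatrixRL algorithm has total regret
$$\widetilde O\big((d\sqrt{rP}+P\sqrt{rd})H^{3/2}\sqrt N\big),\tag{1}$$
up to factors depending on $d'$ and on feature regularity. This guarantee leaves the hazard in place. The learner must know that all $P$ tasks are related, that the relation is low rank, and what $r$ is. Even then, only the sum of the regrets is bounded.

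In supervised learning, a held-out sample tells each task whether the joint estimate helps. In RL, the structural assumption also determines how much the learner explores, so a false assumption can suppress the data that would refute it. For multi-armed bandits this obstruction cannot be avoided: beating the minimax rate on a favored instance forces a loss on another [3].

We show that for linear transitions with arbitrary action sets, one can have both the single-task minimax rate and the benefit of sharing. In our algorithm, a joint estimator proposes predictions, and each task *measures* their error by replaying its own policies. It then explores as much as the measured error requires (Section 3). We construct a joint estimator whose error is small on all groups of related tasks at once (Section 4). Together these give (1), improved by $\sqrt H$ and free of $d'$, for every subset of the tasks simultaneously. The same measurements can supervise any other multitask algorithm (Section 5). Section 6 gives lower bounds.

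## 2 Related Work

Hu et al. [4] obtained the dependence on $(d,r,P)$ in (1) for linear bandits and value-based RL, with known rank and one known group. Faster bandit rates are known on the unit ball with diverse tasks [5], and Duong et al. [6] study sequentially arriving tasks without diversity. Cella et al. [7] adapt to an unknown rank, under distributional conditions on the arms that let greedy play succeed. Sessa et al. [8] give per-task confidence intervals and adapt to a scalar similarity parameter. Duan and Wang [9] study adaptivity and robustness in supervised multitask learning. We know of no earlier RL guarantee that preserves the minimax rate of every task while exploiting sharing within every group.

The closest idea is due to Cutkosky et al. [10]. For one linear bandit on the unit ball, they test a hinted action by replaying a fixed perturbation of it, and so use the hint at no worst-case cost. Our audit builds on this use of replay. It handles arbitrary geometry, unknown dynamics and learned predictions. Generic model selection [11] does not suffice here, because its guarantees square the leading coefficient of the regret.

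Comparing with learning alone requires the correct single-task rate. In our normalization, published bounds for linear MDPs [12] include $\widetilde O(dH^{3/2}\sqrt N)$ [13] and, under a weaker assumption on rewards, $\widetilde O(d^{5.5}H\sqrt N)$ [14]. The rate $\widetilde\Theta(dH\sqrt N)$ is a by-product of our analysis. As in [14], we group value functions of nearby stages.

We also borrow reward-free exploration [15], reference value functions [16], elimination by average Bellman error [17], experimental design over policies [18], and Levin's multiscale sampling [19]. The joint estimator combines sleeping experts [20], used for subgroup guarantees in [21], with the analysis of tempered posteriors [22].

## 3 Preliminaries

The $P$ tasks share finite state and action spaces $\mathcal S,\mathcal A$, whose sizes play no role, and a horizon $H\ge2$. Task $p$ has a known reward $\rho^{(p)}:\mathcal S\times\mathcal A\to[0,1]$, an unknown stationary kernel $\mathbb P^{(p)}$ and an unknown initial distribution $\mu^{(p)}$. In each of $N$ episodes the learner chooses one policy per task and observes $P$ independent trajectories $(s_1,a_1,\dots,s_{H+1})$. Let $J^{(p)}(\pi)$ be the expected return and $J^{(p)}_\star$ its maximum. The regret of task $p$ is
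$$R_p=\sum_{n=1}^N\big(J^{(p)}_\star-J^{(p)}(\pi_n^{(p)})\big).$$
Evaluating regret at the realized initial states, as in [1], changes it by $\widetilde O(H\sqrt N)$. We drop $p$ when discussing one task, and write $\mathbb Pf(s,a)=\sum_{s'}\mathbb P(s'|s,a)f(s')$.

**Assumption 3.1 (Linear transitions).** There is a known $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that, for every $p$ and $f:\mathcal S\to\mathbb R$, we have $\mathbb P^{(p)}f=\phi^\top\theta^{(p)}(f)$ for some $\theta^{(p)}(f)\in\mathbb R^d$.

MatrixRL satisfies this with $\theta^{(p)}(f)=M^{(p)}\sum_s\psi(s)f(s)$. No regularity assumption is needed. We may assume that the features span $\mathbb R^d$, and whitening by a Kiefer–Wolfowitz design [23] then gives
$$\|\phi(s,a)\|\le1,\qquad \|\theta\|\le\sqrt d\,\|\phi^\top\theta\|_\infty\quad\text{for all }\theta.$$
The *rank* of a group $G\subseteq[P]$ is the dimension of the span of all $\theta^{(p)}(f)$ with $p\in G$. In the model of [1], the rank of $[P]$ is at most $r$.

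Fix $\delta\le1/2$ and let $L=\log(dHNP/\delta)$. The letters $C,c$ denote universal constants, $\kappa$ denotes a quantity bounded by a fixed polynomial in $(d,H,L)$, and $\widetilde O$ hides powers of $L$. "With high probability" (w.h.p.) means with failure probability at most $e^{-C_0L}$ for a large constant $C_0$. This permits union bounds over tasks, stages and episodes.

We first reduce one task to $H-1$ linear regressions with *constant* noise variance. For $1\le j<H$, let $m_j$ be the largest power of two dividing $j$, and set
$$I_j=\{h\in[H]:j\le H-h<j+m_j\},\qquad \bar m=\sum_jm_j.$$
Then $|I_j|\le m_j$ and $H/2\le\bar m\le H\lceil\log_2H\rceil$. Let $\beta=CdH\sqrt L$.

**Lemma 3.2 (Warm-up).** Let $0<\eta\le1/(14H\beta)$. After $\kappa/\eta^2$ episodes, the learner can compute a policy set $\Pi$ with $\log|\Pi|\le CdHL$, functions $f_j:\mathcal S\to[-H,H]$, a linear operator $\widehat{\mathbb P}$ and a map $\chi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that w.h.p.:

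1. $\Pi$ contains a $1/N$-optimal policy.
2. $\mathbb Pf_j=\widehat{\mathbb P}f_j+\chi^\top\alpha_j$ for unknown vectors with $\|\alpha_j\|\le1$.
3. For $\pi\in\Pi$, the quantities
$$x_j(\pi)=\frac1{m_j}\mathbb E_\pi\sum_{h\in I_j}\chi(s_h,a_h),\qquad Y_j=\frac1{m_j}\sum_{h\in I_j}\big(f_j(s_{h+1})-\widehat{\mathbb P}f_j(s_h,a_h)\big)$$
satisfy $\mathbb E_\pi Y_j=\langle x_j(\pi),\alpha_j\rangle$, $\ \mathbb E_\pi Y_j^2\le25$, $\ |Y_j|\le2\beta$ and $\|x_j(\pi)\|\le\eta$.

Define $b(\pi)$ by
$$J(\pi)=b(\pi)+\sum_jm_j\langle x_j(\pi),\alpha_j\rangle.\tag{2}$$
A task can estimate $b$ and the $x_j$ on its own, at rates free of $d$. Joint training is therefore needed only for the $\alpha_j$.

**Lemma 3.3 (Policy features).** There are $\eta=1/\kappa$ and a power of two $n_1\le\kappa$ with the following property. Let $\Pi'\subseteq\Pi$ be nonempty and $n_1\le n\le N$. Using $n$ episodes of policies in $\Pi'$, the learner can compute estimates such that w.h.p., for all $\pi\in\Pi'$ and all $j$,
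$$|\hat b(\pi)-b(\pi)|\le CH\sqrt{L/n},\qquad\|\hat x_j(\pi)-x_j(\pi)\|\le n^{-1/2},\qquad\|\hat x_j(\pi)\|\le\eta.$$

Now let $n$ be a power of two. Suppose we are given policies $\pi_1,\dots,\pi_n\in\Pi'$ and predictions $\hat\alpha_j$ in the unit ball. We want to measure the errors
$$S_j=\sum_{i=1}^n\langle\hat x_j(\pi_i),\hat\alpha_j-\alpha_j\rangle^2.$$

**The audit.** Let $Q=\lceil CL\rceil$. For each $\ell=0,\dots,\log_2n$, make $Qn/2^\ell$ *probes*. A probe draws $i$ uniformly from $[n]$ and plays $\pi_i$ for $Q$ blocks of $100\cdot2^\ell$ episodes. It *flags* $j$ if the median of the block averages of $Y_j$ differs from $\langle\hat x_j(\pi_i),\hat\alpha_j\rangle$ by more than $2\cdot2^{-\ell/2}$. If $j$ receives $\Phi_j$ flags in total, output $\hat S_j=72\Phi_j/Q+114$.

Short probes find large errors on a few policies, and long probes find small errors on many.

**Lemma 3.4 (Audit).** The audit uses at most $CL^3n$ episodes, and w.h.p. $4+S_j\le\hat S_j\le800(1+S_j)$ for all $j$.

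---

**Algorithm 1: Audited joint training.** Each task runs the warm-up and sets $\Pi_1=\Pi$. In epoch $k=1,2,\dots$, with $n=n_k=2^{k-1}n_1$, each task does the following.

1. Compute $\hat b$ and $\hat x_j$ on $\Pi_k$ by Lemma 3.3.
2. For $i=1,\dots,n$, let $A_{j,i}=I+\sum_{i'<i}\hat x_j(\pi_{i'})\hat x_j(\pi_{i'})^\top$. Play a policy $\pi_i\in\Pi_k$ that maximizes $\sum_jm_j\|\hat x_j(\pi)\|^2_{A_{j,i}^{-1}}$, and record the values $Y_{j,i}$.
3. Send the data to a joint estimator, and receive $\hat\alpha_j$ in the unit ball.
4. Run the audit, and set
$$\varepsilon_k=C\Big(\frac{dL\bar m}{n}\sum_jm_j\hat S_j\Big)^{1/2},\qquad\hat J(\pi)=\hat b(\pi)+\sum_jm_j\langle\hat x_j(\pi),\hat\alpha_j\rangle.$$
5. Set $\Pi_{k+1}=\{\pi\in\Pi_k:\hat J(\pi)\ge\max_{\Pi_k}\hat J-2\varepsilon_k\}$ and $\underline J_k=\max_{\Pi_k}\hat J-\varepsilon_k$.

The algorithm stops after $N$ episodes. If a low-probability failure leaves a step undefined, it acts arbitrarily.

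---

**Theorem 3.5.** For any joint estimator, w.h.p. the following hold in every task and every completed epoch $k$:

1. Every policy in $\Pi_{k+1}$ is $5\varepsilon_k$-optimal, and $J_\star-3\varepsilon_k\le\underline J_k\le J_\star$.
2. $n_k\varepsilon_k^2\le CL^3dH^2\sum_j\frac{m_j}{\bar m}(1+S_j)$.

Thus the confidence radius is valid whatever the estimator does, and it is small whenever the estimator happens to be accurate. Appendix A proves the results of this section.

## 4 Unknown Shared Structure

We now choose the joint estimator. Our main result is the following.

**Theorem 4.1 (Informal).** One algorithm guarantees, for all groups $G$ at once, total regret $\widetilde O\big(H\sqrt{d|G|N\,\mathfrak C(G)}\big)$. Here $\mathfrak C(G)$ is the number of nats needed to name $G$ and describe one Bellman backup for each of its tasks.

**Definition 4.2.** A *pattern* consists of a nonempty group $G$, a set $\mathcal K$ of tuples of kernels $(\mathbb Q^{(p)})_{p\in G}$, and a resolution $\zeta>0$. It *holds* if $(\mathbb P^{(p)})_{p\in G}\in\mathcal K$. Its *entropy* $\mathrm{ent}$ is the least number such that, for all choices of $f_p:\mathcal S\to[-1,1]$, the set $\{(\mathbb Q^{(p)}f_p)_{p\in G}:\mathbb Q\in\mathcal K\}$ has a $\zeta$-cover of size at most $e^{\mathrm{ent}}$ in the supremum norm.

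A *catalogue* is a finite list of patterns with positive weights $\omega$ summing to at most one. The *cost* of $G$ is
$$\mathfrak C(G)=\min\big\{\mathrm{ent}+\log(1/\omega)+|G|(1+NH^2\zeta^2)\big\},$$
where the minimum is over listed patterns on $G$ that hold.

The learner is given the catalogue but is not told which patterns hold.

The *rank catalogue* has one pattern for each $G$ and each $r\le d$, consisting of the tuples of linear kernels of rank at most $r$. It uses $\zeta=1/(H\sqrt N)$ and $\omega=d^{-1}(2P)^{-|G|}$, so the weights sum to at most $e^{1/2}-1$. The backups have parameters $Bw_p$, where $B$ has $r$ orthonormal columns and $\|w_p\|\le\sqrt d$. Covering either the factors or the products gives, for a group of rank $r$,
$$\mathfrak C(G)\le CL\min\{r(d+|G|),\ d|G|\}.\tag{3}$$
We assume that every catalogue contains this one, with its weights scaled by a constant.

**The joint estimator.** Fix an epoch and an index $j$, and drop $j$ from the notation. For each pattern, take a cover as in Definition 4.2 for the functions $f^{(p)}/H$. Each element $(c_{e,p})_{p\in G}$ of this cover defines an *expert* $e$, with group $G_e=G$ and weight $W_1(e)=\omega e^{-\mathrm{ent}}$. Its prediction $a_{e,p}$ for $p\in G_e$ is any vector in the unit ball with
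$$\big\|\widehat{\mathbb P}^{(p)}f^{(p)}+\chi^{(p)\top}a_{e,p}-Hc_{e,p}\big\|_\infty\le H\zeta,\tag{4}$$
or $0$ if there is none. These choices are made before step 2. Let $\lambda=1/400$ and
$$\mathcal L_p(a)=\sum_{i=1}^n\big(Y_i^{(p)}-\langle\hat x^{(p)}(\pi_i^{(p)}),a\rangle\big)^2.$$

---

**Algorithm 2: Joint estimation.** For $p=1,\dots,P$:

1. Let $q_p$ be $W_p$ restricted to $\{e:p\in G_e\}$ and normalized.
2. Let $\hat q_p(e)\propto q_p(e)\exp(-\lambda\mathcal L_p(a_{e,p}))$, and output $\hat\alpha^{(p)}=\sum_e\hat q_p(e)a_{e,p}$.
3. Set $W_{p+1}(e)=W_p(e)\hat q_p(e)/q_p(e)$ if $p\in G_e$, and $W_{p+1}(e)=W_p(e)$ otherwise.

---

**Lemma 4.3.** W.h.p., for all epochs, all $j$ and all groups $G$,
$$\sum_{p\in G}\big(1+S_j^{(p)}\big)\le CL\,\mathfrak C(G).$$
If some tasks, chosen before the epoch, are skipped, the bound holds for the sum over the remaining tasks of $G$.

Appendix B gives the proof. Combining the lemma with Theorem 3.5, in every completed epoch
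$$\sum_{p\in G}n_k\big(\varepsilon_k^{(p)}\big)^2\le CL^4dH^2\,\mathfrak C(G)\qquad\text{for all }G.\tag{5}$$
Shared-MatrixRL assumes one budget of this kind and divides it among the tasks after seeing all their initial states. Here the budgets of all groups hold at once, and each task measures its own radius. No task needs the others' initial states, and the tasks communicate only $O(\log N)$ times.

**Limitations.** Our results are statistical: the algorithms enumerate policies and experts, and we have not optimized the additive term $\kappa$. Protection is in the minimax sense. A task keeps the worst-case rate over linear MDPs with arbitrary action sets, which may exceed the best rate for its particular instance. Finally, we assume i.i.d. initial states, whereas the analysis in [1] allows arbitrary ones. Theorem 6.1 shows that some such restriction is necessary.

**Theorem 4.4.** With probability at least $1-\delta$, Algorithm 1 with the estimator of Algorithm 2 satisfies, for all $G\subseteq[P]$ simultaneously,
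$$\sum_{p\in G}R_p\le CL^5H\sqrt{d\,|G|\,N\,\mathfrak C(G)}+\kappa|G|.$$

*Proof.* The warm-up and the first epoch cost at most $\kappa$ per task. Epoch $k+1$ has at most $CL^3n_k$ episodes, all using policies from $\Pi_{k+1}$. By Theorem 3.5, Cauchy–Schwarz and (5), its regret on $G$ is at most
$$CL^3\sum_{p\in G}n_k\varepsilon_k^{(p)}\le CL^5H\sqrt{d|G|n_k\mathfrak C(G)}.$$
The $n_k$ double and are at most $N$, so summing over $k$ proves the claim. ∎

Substituting (3) gives the two guarantees in the abstract.

**Corollary 4.5.** With probability at least $1-\delta$, every task satisfies $R_p\le\widetilde O(Hd\sqrt N)+\kappa$. On the same event, every group $G$, of whatever rank $r$, satisfies
$$\sum_{p\in G}R_p\le\widetilde O\Big(\big(d\sqrt{r|G|}+|G|\sqrt{rd}\big)H\sqrt N\Big)+\kappa|G|.$$

Other notions of relatedness can be listed in the same catalogue, including model-based ones. For MatrixRL with known $\psi$, a group containing at most $q$ distinct models has cost $\widetilde O(qdd'+|G|)$. A group whose matrices each differ from one base model in $s$ rows has cost $\widetilde O(dd'+s|G|)$. Larger values of $\zeta$ cover approximate sharing, and add $\widetilde O(|G|NH^2\sqrt d\,\zeta)$ to the regret.

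## 5 Protecting Other Multitask Algorithms

An algorithm designed for a known structure may be faster than Algorithm 1 when its assumptions hold, as in [5]. We can use such an algorithm $\mathsf B$ without trusting it. Fix a tolerance $T\ge Hd\sqrt N$ and proceed as follows.

- Run $\mathsf B$ on the odd episodes, and Algorithms 1 and 2 on the even ones.
- A task *leaves* Algorithm 1 after its first epoch with $\varepsilon_k\le T/N$. From then on, each of its even episodes repeats the policy of the preceding odd episode.
- Each task keeps a running sum $D_p$ of $\underline J-(\text{observed return})$ over the episodes played by $\mathsf B$. Here $\underline J$ is the latest $\underline J_k$, initially $0$.
- When $D_p>T+CH\sqrt{NL}$, the task is *withdrawn* from $\mathsf B$. Its later odd episodes use any policy in its current set $\Pi_k$, or an arbitrary policy during the warm-up.

Let $R_p^{\mathsf B}$ be the regret of the episodes that $\mathsf B$ plays in task $p$.

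**Theorem 5.1.** For any $\mathsf B$, with probability at least $1-\delta$:

1. Every task satisfies $R_p\le\widetilde O(T)+\kappa$.
2. Task $p$ is withdrawn only if $R_p^{\mathsf B}>T$.
3. Every group satisfies
$$\sum_{p\in G}R_p\le7\sum_{p\in G}R_p^{\mathsf B}+\widetilde O\big(H^2dN\,\mathfrak C(G)/T\big)+\kappa|G|.$$

Until it has cost some task more than $T$, the algorithm $\mathsf B$ runs exactly as it would alone. After a withdrawal its own guarantees may lapse, but Theorem 5.1 still holds.

Take $T=Hd\sqrt N$ and a group of rank $r$ with $|G|\ge d$. By (3), the additive cost of protection is $\widetilde O(Hr\sqrt N)+\kappa$ per task. The leading term is of the order that a learner must pay *even when the representation is known*.

## 6 Lower Bounds

All instances below are MatrixRL instances with $d'=2$. Parts 1–3 use a fixed initial state and adapt known constructions [3, 4, 24].

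**Theorem 6.1.** Let $d\ge18$ and $N\ge d^2$, and fix any algorithm.

1. For each $q\le P$, some instance with at most $q$ distinct tasks, and rank at most $q+1$, has $\mathbb E\sum_pR_p\ge cHd\sqrt{qPN}$.
2. Some instance with at most $d$ distinct tasks has $\mathbb E\sum_pR_p\ge cPH\sqrt{dN}$.
3. Suppose that $\mathbb ER_p\le T$ for all tasks in all instances, where $T\le HN/544$. Then on some instance with $P$ identical tasks, every task has $\mathbb ER_p\ge cH^2dN/T$.
4. Suppose that the guarantee in part 3 also holds when each initial state may depend on its task's history, with regret evaluated at the realized initial states. Then on some such instance with $P$ identical tasks, every task has $\mathbb ER_p\ge cH^2d^2N/T$.

Part 1 shows that $Hd\sqrt N$ is the single-task minimax rate. It also shows that the group bound of Corollary 4.5 is optimal up to logarithms when $2\le r\le|G|\le d$.

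Part 2, with $P$ large, shows that no algorithm can promise $o(H\sqrt{dN})$ per task to every large group of *identical* tasks. The group bound is therefore also optimal for constant $r\ge2$. For larger $r$ and $|G|>d$, a gap of at most $\sqrt r$ remains.

Part 3 matches the cost of protection in Theorem 5.1 when $\mathfrak C(G)=\widetilde O(|G|)$.

Part 4 explains our assumption on initial states. If they are adaptive and $T=\widetilde O(Hd\sqrt N)$, then even identical tasks gain only logarithmic factors from joint training.

Appendix C proves Theorems 5.1 and 6.1.

## 7 Conclusion

With linear transitions and i.i.d. initial states, a learner need not know which tasks are related, or how, to benefit from joint training. Every group gains according to its own structure, and no task loses its minimax rate. Exploration can be driven by the measured error of a joint estimator, so its validity does not depend on the estimator's assumptions. Efficient implementations, and the exact dependence on $r$ for large unknown groups, remain open.

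## References

[1] A. Pacchiano, O. Nachum, N. Tripuraneni, P. Bartlett. Joint representation training in sequential tasks with shared structure. arXiv, 2022.

[2] L. Yang, M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. ICML, 2020.

[3] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[4] J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.

[5] J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.

[6] T. Duong, Z. Wang, C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024. See also arXiv:2612.02637.

[7] L. Cella, K. Lounici, G. Pacreau, M. Pontil. Multi-task representation learning with stochastic linear bandits. arXiv:2202.10066.

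[8] P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, A. Krause. Multitask learning with no regret: From improved confidence bounds to active learning. arXiv:2308.01744.

[9] Y. Duan, K. Wang. Adaptive and robust multi-task learning. Annals of Statistics, 2023.

[10] A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. ALT, 2022.

[11] A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.

[12] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[13] J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.

[14] Z. Zhang, J. Lee, Y. Chen, S. Du. Horizon-free regret for linear Markov decision processes. ICLR, 2024.

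[15] R. Wang, S. Du, L. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.

[16] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.

[17] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

[18] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.

[19] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[20] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[21] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.

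[22] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics, 2006.

[23] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 1960.

[24] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[25] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[26] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[27] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis, 1976.

## Appendix A: Proofs from Section 3

In A.1 and A.2, the quantities $\kappa$ do not depend on $\eta$. We assume that the warm-up ends within $N$ episodes, since otherwise all our regret bounds are trivial.

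### A.1 Proof of Lemma 3.2

Write $[\cdot]$ for clipping to $[0,H]$. Let $V_t$ be the optimal value with $t$ steps left, so that $0\le V_{t+1}-V_t\le1$.

**Step 1: Exploration.** This step follows [15]. Before warm-up episode $k$, summing over all past transitions, put
$$\Lambda_k=I+\sum\phi\phi^\top,\qquad\hat\theta_k(f)=\Lambda_k^{-1}\sum\phi f(s'),\qquad\widehat{\mathbb P}_kf=\phi^\top\hat\theta_k(f).$$
Let $\chi_k=\beta\Lambda_k^{-1/2}\phi$ and $w_k=\|\chi_k\|\le\beta$.

Let $\mathcal V$ consist of the functions $[\max_a\{\sigma\rho+\phi^\top\vartheta+\|\phi\|_A\}]$ with $\sigma\in\{0,1\}$, $\|\vartheta\|\le NH^2$ and $0\preceq A\preceq4\beta^2I$. Changing $(\vartheta,A)$ changes such a function by at most $\|\vartheta-\vartheta'\|+\|A-A'\|_F^{1/2}$. So $\mathcal V$ has log covering number $O(d^2\log(\beta dNH))$ at scale $1/(NH)$. Lemma D.2 and $\|\theta(f)\|\le H\sqrt d$ give, w.h.p., $\|\theta(f)-\hat\theta_k(f)\|_{\Lambda_k}\le\beta/2$ for all $k$ and $f\in\mathcal V$. That is,
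$$(\mathbb P-\widehat{\mathbb P}_k)f=\chi_k^\top\alpha_k(f),\qquad\|\alpha_k(f)\|\le1/2.\tag{6}$$

Define $z_0^k=0$ and $z^k_{t+1}=[\max_a\{2w_k+\widehat{\mathbb P}_kz_t^k\}]\in\mathcal V$. At stage $h$ of episode $k$, play the maximizing action for $t=H-h$. Call this policy $\pi^k$. By (6),
$$\min\{H,\max_a(w_k+\mathbb Pz_t^k)\}\le z_{t+1}^k\le3w_k+\mathbb Pz_t^k,\tag{7}$$
where the right side is evaluated at the maximizing action.

By induction, the left inequality shows that $z_t^k$ dominates the optimal $t$-step value for the reward $w_k/\beta\in[0,1]$. Hence
$$\sup_\pi\mathbb E_\pi\sum_hw_k\le\beta\,\mathbb E_\mu z_H^k\le3\beta\,\mathbb E_{\pi^k}\sum_hw_k.$$
Average over $k\le n_0$. Azuma's inequality and Lemma D.1, applied to each stage separately, bound the average of the right side by $\kappa/\sqrt{n_0}$.

Take $n_0=\kappa/\eta^2$, and drop the index $k$ for the objects at $k=n_0+1$. Since $w_k$ decreases in $k$, every policy satisfies
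$$\mathbb E_\pi\sum_hw(s_h,a_h)\le\eta,\qquad\mathbb E_\pi z_t(s_h)\le3\eta\quad\text{if }h+t\le H+1.\tag{8}$$
The second bound follows from the first by unrolling (7) from stage $h$.

**Step 2: Admissible actions.** Let $U_0=0$ and $U_{t+1}=[\max_a\{\rho+\widehat{\mathbb P}U_t\}]\in\mathcal V$. Induction using (6) and (7) gives $|U_t-V_t|\le z_t$. With $t=H-h$, define
$$g_h^0=\rho+\widehat{\mathbb P}U_t-U_{t+1},\qquad\mathrm{gap}_h=V_{t+1}-\rho-\mathbb PV_t\ge0,\qquad e_h=z_{t+1}+\mathbb Pz_t+2w.$$
Then $|g_h^0+\mathrm{gap}_h|\le e_h$. By (8), $\mathbb E_\pi\sum_he_h\le7H\eta$ for every $\pi$.

Call $a$ *admissible* at $(s,h)$ if $g_h^0+\widehat{\mathbb P}z_t+w+z_{t+1}\ge0$ at $(s,a)$. The learner can check this condition. By (6), its left side is at least
$$\rho+\mathbb P(U_t+z_t)-(U_{t+1}-z_{t+1})\ge-\mathrm{gap}_h,$$
so optimal actions are admissible. An admissible action has $g_h^0\ge-e_h$, and therefore $|g_h^0|\le e_h$ and $\mathrm{gap}_h\le2e_h$. Every policy using only admissible actions thus satisfies
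$$\mathbb E_\pi\sum_h|g_h^0|\le7H\eta,\qquad\mathbb E_\pi\sum_h\mathrm{gap}_h\le14H\eta\le1.\tag{9}$$

Let $\Pi$ consist of the policies that maximize $\rho+\phi^\top\vartheta_h$ over admissible actions, with fixed tie-breaking. Each $\vartheta_h$ ranges over a $1/(2NH)$-net of the ball of radius $H\sqrt d$. Then $\log|\Pi|\le CdHL$. Choosing $\vartheta_h$ closest to $\theta(V_{H-h})$ makes every gap at most $1/(NH)$. This proves part 1.

**Step 3: Decomposition.** Let $f_j=U_j-U_{j-m_j}$ and $\alpha_j=\alpha(U_j)-\alpha(U_{j-m_j})$. Equations (6) and (8) give part 2, and all of part 3 except the second moment.

The integers $j\ge1$ with $j\le t<j+m_j$ are obtained from $t$ by repeatedly clearing its lowest nonzero binary digit. Hence $U_{H-h}=\sum_{j:h\in I_j}f_j$. Telescoping gives
$$J(\pi)=\mathbb E_\mu U_H+\mathbb E_\pi\sum_h\big(g_h^0+(\mathbb P-\widehat{\mathbb P})U_{H-h}\big).$$
Comparing with (2),
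$$b(\pi)=\mathbb E_\mu U_H+\mathbb E_\pi\sum_hg_h^0.\tag{10}$$

**Step 4: Second moment.** Fix $\pi\in\Pi$ and $j$. Write $m=m_j$ and $I_j=\{h_0,\dots,h_1\}$, so that $h_1=H-j$. Let $f^\star=V_j-V_{j-m}\in[0,m]$, and define the martingale sum $M(f)=\sum_{h\in I_j}(f(s_{h+1})-\mathbb Pf(s_h,a_h))$. Then
$$mY_j=M(f^\star)+M(f_j-f^\star)+\sum_{h\in I_j}\chi(s_h,a_h)^\top\alpha_j.\tag{11}$$

Put $B_i=V_i+1-\mathbb PV_i$. It is nonnegative because $V_i+1\ge V_{i+1}\ge\mathbb PV_i$. Thus $f^\star-\mathbb Pf^\star=B_j-B_{j-m}\le B_j$, and
$$\mathbb P\big((f^\star)^2\big)-(\mathbb Pf^\star)^2\le\mathbb P\big((f^\star)^2\big)-(f^\star)^2+2mB_j.$$
Summing along the trajectory gives $\mathbb EM(f^\star)^2\le m^2+2m\,\mathbb E\sum_{I_j}B_j$. Since $V_j\le V_{H-h_0+1}$, (9) gives
$$\mathbb E\sum_{I_j}B_j\le m+\mathbb E\big[V_{H-h_0+1}(s_{h_0})-V_{H-h_1}(s_{h_1+1})\big]=m+\mathbb E\sum_{I_j}(\rho+\mathrm{gap}_h)\le2m+1.$$
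Hence $\mathbb EM(f^\star)^2\le7m^2$.

Next, $|f_j-f^\star|\le z_j+z_{j-m}\le2H$, and $h+1+j\le H+1$ for $h\in I_j$. So (8) gives $\mathbb EM(f_j-f^\star)^2\le12mH\eta\le m^2$. The last term of (11) has second moment at most $m\beta\eta\le m^2$. Therefore $(\mathbb EY_j^2)^{1/2}\le\sqrt7+2\le5$. ∎

### A.2 Proof of Lemma 3.3

Let $\mathcal G$ contain $g^0$ and the reward sequences $g_h=\mathbf 1\{h\in I_j\}\chi^{[i]}/m_j$, where $\chi^{[i]}$ is a coordinate of $\chi$. Each $g\in\mathcal G$ has $|g_h|\le2\beta$. By (8) and (9), $\mathbb E_\pi\sum_h|g_h|\le7H\eta$ for every admissible $\pi$. We estimate $J_g(\pi)=\mathbb E_\pi\sum_hg_h$ for all $(\pi,g)\in\Pi'\times\mathcal G$, using a variance-sensitive form of the elimination argument of [17].

**Hypotheses.** A *hypothesis* is a tuple $u=(\pi,g,y,\vartheta_1,\dots,\vartheta_H)$. Here $y$ and the $\vartheta_h$ range over $1/(4NH)$-nets of $[-2H\beta,2H\beta]$ and of the ball of radius $2H\beta\sqrt d$, respectively. There are at most $e^\kappa$ hypotheses. Put $F^u_{H+1}=0$ and
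$$F_h^u(s)=(g_h+\phi^\top\vartheta_h)(s,\pi_h(s)),\qquad T_u=y+\sum_h\big(\phi(s_h,a_h)^\top\vartheta_h-F_h^u(s_h)\big).$$
Then $|T_u|\le\kappa$ and $\mathbb E_\pi T_u=y-J_g(\pi)$. For any policy $\pi'$, Assumption 3.1 gives $\mathbb E_{\pi'}T_u=\langle X(\pi'),\Theta(u)\rangle$, where
$$X(\pi')=\big(1,(\mathbb E_{\pi'}\phi(s_h,a_h))_h\big),\qquad\Theta(u)=\big(y-\mathbb E_\mu F_1^u,(\vartheta_h-\theta(F_{h+1}^u))_h\big).$$
These vectors lie in $\mathbb R^{dH+1}$, with $\|X\|^2\le H+1$ and $\|\Theta\|\le\kappa_0$ for some $\kappa_0\le\kappa$.

Fix $(\pi,g)$, and let $F_h$ be the value function of $\pi$ for the reward $g$. With $y=J_g(\pi)$ and $\vartheta_h=\theta(F_{h+1})$, the variable $T_u$ is a sum of martingale differences under every $\pi'\in\Pi'$. Following $\pi'$ and then $\pi$ is admissible, so $\mathbb E_{\pi'}|F_h(s_h)|\le7H\eta$. Consequently,
$$\mathbb E_{\pi'}T_u^2\le\sum_h\mathbb E_{\pi'}F_h(s_h)^2\le\kappa\eta.$$
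Rounding to the nets changes $T_u$ by at most $1/N$. Call the rounded hypothesis *true*.

**Elimination.** Let $K=\lceil CdHL\rceil$. A *batch* plays one policy for $\lfloor n/K\rfloor$ episodes. Lemma D.3 and a union bound give, for every $u$, an upper confidence bound on $|\mathbb ET_u|$ under that policy. For every true $u$, this bound is w.h.p. at most
$$\xi=\kappa\big(\sqrt{\eta/n}+1/n\big).$$
After each batch, discard the hypotheses whose bound exceeds $\xi$. While two survivors with the same $(\pi,g)$ have $|y-y'|>2\sqrt K\xi$, run a batch of $\pi$.

Suppose that batch $k\le K$ is run, and let $X_i$ be the vector $X$ of the policy in batch $i$. One of the two survivors has $|\langle X_k,\Theta\rangle|>\sqrt K\xi$, while $|\langle X_i,\Theta\rangle|\le\xi$ for all $i<k$. For
$$A_k=(\xi/\kappa_0)^2I+\sum_{i<k}X_iX_i^\top$$
we get $\|\Theta\|_{A_k}^2\le K\xi^2$, and so $\|X_k\|_{A_k^{-1}}>1$. Since $\xi\ge1/N$, Lemma D.1 shows that this cannot hold for all $k\le K$ when $C$ is large. The procedure therefore stops within $n$ episodes. Any remaining episodes use an arbitrary policy in $\Pi'$.

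**Accuracy.** True hypotheses survive, so any surviving $y$ estimates $J_g(\pi)$ to within $2\sqrt K\xi+1/N$. Choose $1/\eta$ and $n_1$ to be large enough polynomials that this error is at most $1/\sqrt{dn}$. This gives $\hat x_j$, which we project onto the ball of radius $\eta$. Finally, estimate $\mathbb E_\mu U_H$ from the $n$ initial states. Hoeffding's inequality and (10) give the bound for $\hat b$. ∎

### A.3 Proof of Lemma 3.4

The audit uses $100Q^2n(1+\log_2n)$ episodes. Fix $j$ and let $y_i=\mathbb E_{\pi_i}Y_j-\langle\hat x_j(\pi_i),\hat\alpha_j\rangle$. Then $|y_i|\le2\eta\le1$, and Lemma 3.3 gives $\big|\|y\|-\sqrt{S_j}\big|\le1$.

By Chebyshev's inequality, a block average is within $2^{-\ell/2}$ of its mean with probability at least $3/4$. So w.h.p. every median has this accuracy. Let $\Phi^{(t)}$ count the probes with $|y_i|>t2^{-\ell/2}$. Then $\Phi^{(3)}\le\Phi_j\le\Phi^{(1)}$, and
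$$\mathbb E\Phi^{(t)}=Q\sum_{i=1}^n\sum_{\ell=0}^{\log_2n}2^{-\ell}\,\mathbf 1\{2^{-\ell}<y_i^2/t^2\}.$$
The inner sum lies between $y_i^2/(2t^2)-1/n$ and $2y_i^2/t^2$.

Each $\Phi^{(t)}$ is a sum of independent indicators. Chernoff's bound gives, w.h.p., $\frac12\mathbb E\Phi^{(t)}-Q\le\Phi^{(t)}\le2\mathbb E\Phi^{(t)}+Q$. Hence
$$\|y\|^2/36-3/2\le\Phi_j/Q\le4\|y\|^2+1.$$
The claim follows from $S_j\le2\|y\|^2+2$ and $\|y\|^2\le2S_j+2$. ∎

### A.4 Proof of Theorem 3.5

Let $A_j=A_{j,n+1}$. For $\pi\in\Pi_k$, the greedy choice in step 2 and Lemma D.1 give
$$\sum_jm_j\|\hat x_j(\pi)\|^2_{A_j^{-1}}\le\frac1n\sum_i\sum_jm_j\|\hat x_j(\pi_i)\|^2_{A_{j,i}^{-1}}\le\frac{2d\bar m\log(1+n)}n.$$
Also, $\|\hat\alpha_j-\alpha_j\|_{A_j}^2\le4+S_j\le\hat S_j$. By (2), Lemma 3.3 and Cauchy–Schwarz,
$$|\hat J(\pi)-J(\pi)|\le CH\sqrt{\frac Ln}+\frac{\bar m}{\sqrt n}+\Big(\frac{2d\bar m\log(1+n)}n\sum_jm_j\hat S_j\Big)^{1/2}\le\varepsilon_k.$$
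So the best policy of $\Pi$ is never removed. It is $1/N$-optimal and $\varepsilon_k\ge1/N$, which gives part 1. Part 2 follows from $\hat S_j\le800(1+S_j)$ and $\bar m\le CHL$. ∎

## Appendix B: Proofs from Section 4

### B.1 Proof of Lemma 4.3

Fix the epoch and $j$. Condition on the history before step 2, on which the conclusions of Lemmas 3.2 and 3.3 hold. The responses $Y_i^{(p)}$ are then independent across $i$ and $p$.

For $a$ in the unit ball, put
$$D_i=\langle\hat x^{(p)}(\pi_i^{(p)}),a-\alpha^{(p)}\rangle,\qquad S_p(a)=\sum_iD_i^2,\qquad\Delta_p(a)=\mathcal L_p(a)-\mathcal L_p(\alpha^{(p)}).$$
Then $\Delta_p-S_p=-2\sum_iD_i(\xi_i+b_i)$. Here $\xi_i$ is the centered response, and $b_i=\langle(x^{(p)}-\hat x^{(p)})(\pi_i^{(p)}),\alpha^{(p)}\rangle$ satisfies $\sum_ib_i^2\le1$.

The bias term obeys $2|\sum_iD_ib_i|\le2\sqrt{S_p}\le S_p/4+4$. For the noise, $|2\lambda D_i\xi_i|\le16\lambda\eta\beta\le1$ and $\mathbb E\xi_i^2\le25$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
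$$\mathbb E\exp\Big(\pm2\lambda\sum_iD_i\xi_i\Big)\le e^{100\lambda^2S_p}=e^{\lambda S_p/4}.$$
Combining these, for each fixed $a$,
$$\mathbb Ee^{-\lambda\Delta_p(a)+\lambda S_p(a)/2}\le e^{4\lambda},\qquad\mathbb Ee^{\lambda\Delta_p(a)-3\lambda S_p(a)/2}\le e^{4\lambda}.\tag{12}$$

**One task.** Let $Z_p=\sum_eq_p(e)e^{-\lambda\Delta_p(a_{e,p})}$. The distribution $q_p$ does not depend on the responses of task $p$. Markov's inequality and the first bound in (12) give, w.h.p.,
$$e^{CL}\ge\sum_eq_p(e)e^{-\lambda\Delta_p(a_{e,p})+\lambda S_p(a_{e,p})/2}=Z_p\sum_e\hat q_p(e)e^{\lambda S_p(a_{e,p})/2}.$$
Since $S_p$ is convex, Jensen's inequality yields
$$\tfrac\lambda2S_p(\hat\alpha^{(p)})\le\log(1/Z_p)+CL.\tag{13}$$

**One group.** Algorithm 2 preserves the total weight, which is at most one. Every expert therefore satisfies
$$1\ge W_{P+1}(e)=W_1(e)\prod_{p\in G_e}\frac{e^{-\lambda\Delta_p(a_{e,p})}}{Z_p}.$$
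Taking logarithms,
$$\sum_{p\in G_e}\log\frac1{Z_p}\le\log\frac1{W_1(e)}+\lambda\sum_{p\in G_e}\Delta_p(a_{e,p}).\tag{14}$$

**All groups.** Multiply the second bound in (12) over $p\in G_e$, sum over $e$ with weights $W_1(e)$, and apply Markov's inequality. W.h.p., for all $e$ simultaneously,
$$\lambda\sum_{p\in G_e}\Delta_p(a_{e,p})\le\log\frac1{W_1(e)}+CL+\lambda\sum_{p\in G_e}\big(\tfrac32S_p(a_{e,p})+4\big).\tag{15}$$

Now take a pattern that attains $\mathfrak C(G)$. One of its experts $e$ has $\|\mathbb P^{(p)}f^{(p)}-Hc_{e,p}\|_\infty\le H\zeta$ for all $p\in G$. Then $\alpha^{(p)}$ satisfies (4), so $a_{e,p}$ does too. It follows that $\|\chi^{(p)\top}(a_{e,p}-\alpha^{(p)})\|_\infty\le2H\zeta$. By Lemma 3.3, $|D_i|\le2H\zeta+2n^{-1/2}$, and so $S_p(a_{e,p})\le8(1+NH^2\zeta^2)$.

Substitute this into (15), and combine with (13) and (14). Since $\log(1/W_1(e))=\mathrm{ent}+\log(1/\omega)$, the lemma follows. If tasks are skipped, omit them from every sum and product. ∎

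## Appendix C: Proofs from Sections 5 and 6

### C.1 Proof of Theorem 5.1

In episode $n$ of task $p$, let $\bar\varepsilon_n$ be five times the latest radius, or $H$ if there is none yet. Let $\Gamma_p$ be the sum of $\bar\varepsilon_n$ over the episodes before the task leaves Algorithm 1. After it leaves, $\bar\varepsilon_n\le5T/N$. Hence $\sum_n\bar\varepsilon_n\le\Gamma_p+5T$.

A task enters epoch $k+1$ only if $\varepsilon_k>T/N$, and then $\varepsilon_k\le N\varepsilon_k^2/T$. There are at most $CL$ epochs. Applying (5) to the tasks present in each epoch gives
$$\sum_{p\in G}\Gamma_p\le\kappa|G|+CL^8H^2dN\,\mathfrak C(G)/T.\tag{16}$$
For $G=\{p\}$, (3) and $T\ge Hd\sqrt N$ give $\Gamma_p\le\widetilde O(T)+\kappa$.

Let $\gamma=CH\sqrt{NL}$ be the margin in the withdrawal rule. By Azuma's inequality, w.h.p. every running sum of the returns of $\mathsf B$ in a task is within $\gamma$ of the sum of their conditional means. Also $0\le J_\star-\underline J\le\bar\varepsilon_n$, by Theorem 3.5. So at all times the running values satisfy
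$$R_p^{\mathsf B}-\Gamma_p-5T-\gamma\le D_p\le R_p^{\mathsf B}+\gamma.$$
The right inequality proves part 2. Since $D_p$ never exceeds $T+\gamma+H$, the left inequality gives $R_p^{\mathsf B}\le6T+2\gamma+H+\Gamma_p$.

Every episode is played by $\mathsf B$, repeats such an episode, or has regret at most $\bar\varepsilon_n$. The last case occurs after leaving Algorithm 1 only if the task has been withdrawn. Therefore
$$R_p\le2R_p^{\mathsf B}+\Gamma_p+5T\,\mathbf 1\{p\text{ is withdrawn}\}\le7R_p^{\mathsf B}+\Gamma_p.$$
Together with (16) and the bounds on $R_p^{\mathsf B}$ and $\Gamma_p$, this proves parts 1 and 3. ∎

### C.2 Proof of Theorem 6.1

Let $k=d-2\ge16$. There are two absorbing states, a good one with reward $1$ and a bad one with reward $0$. Start states have reward $0$. An action at a start state has a known offset $o$ and a known vector $x\in\mathbb R^k$ with $\|x\|\le1$. It leads to the good state with probability $o+\langle x,v\rangle$, where $v$ is the task's parameter, and otherwise to the bad state.

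Take $\phi=(1,o,x)$, with $x=0$ and $o\in\{0,1\}$ at the absorbing states. This is a MatrixRL instance with $d'=2$. Its regret is $H-1$ times the regret in success probability. All backups lie in the span of $(1,0,0)$ and the vectors $(0,1,v)$.

**A prior.** Let $\nu_\sigma$ be $\mathcal N(0,\sigma^2I_k)$ conditioned on $[-\sigma,\sigma]^k$. It satisfies $\mathbb E\|v\|^2\ge k\sigma^2/4$. The likelihood is a product of positive affine functions of $v$, and so is log-concave. By Lemma D.4, every posterior has covariance $\Sigma\preceq\sigma^2I$.

Suppose that all success probabilities lie in $[1/4,3/4]$. An outcome $y\in\{0,1\}$ with predictive mean $\bar y$ changes the posterior mean $\bar v$ by $\Sigma x(y-\bar y)/(\bar y(1-\bar y))$. This martingale increment has second moment at most $6\sigma^4\|x\|^2$. If $\tau$ is the expected total number of plays with $x\neq0$, then at every time
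$$\mathbb E\|\bar v\|^2\le6\sigma^4\tau.\tag{17}$$

**Part 1.** Use $o=1/2$ and $x\in\{\pm1\}^k/\sqrt k$. Split the tasks into $q$ clusters of size at least $P/(2q)$. A cluster with $N'$ episodes in total receives its own independent $v\sim\nu_\sigma$, with $\sigma^2=k/(384N')$. Then $\sigma\sqrt k\le1/4$.

The best action gains $\|v\|_1/\sqrt k\ge\|v\|^2/(\sigma\sqrt k)$ over $1/2$, which has mean at least $\sigma\sqrt k/4$. By (17), the learner's mean gain is at most $\sqrt{6\sigma^4N'}=\sigma\sqrt k/8$. The cluster therefore has Bayes regret at least $cHk\sqrt{N'}$. Summing over clusters proves the claim.

**Part 2.** Use $o=1/2$ and the coordinate vectors $x=\mathbf e_1,\dots,\mathbf e_k$. Give each task an independent uniform index $i$ and the parameter $v=c\sqrt{k/N}\,\mathbf e_i$. For this prior, every $k$-armed bandit algorithm has Bayes regret $\Omega(\sqrt{kN})$ [24, proof of Theorem 5.1]. The other tasks are independent of task $p$ and can be simulated, so this bound applies to each task.

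In parts 3 and 4, put $\Delta=4T/((H-1)N)\le1/68$. There is one *safe* action, with $o=1/2$ and $x=0$. The other actions are *risky*, with $o=1/2-\Delta$. In the *null* instance, all tasks have $v=0$. Fix $p$, and let $\tau$ be its expected number of risky plays under the null. Its null regret is $(H-1)\Delta\tau$.

**Part 3.** The risky actions have $x=\mathbf e_1,\dots,\mathbf e_k$. Suppose that $\tau\le k/(136\Delta^2)$. Some action $i$ is played at most $\tau/k\le N/16$ times in expectation. Change task $p$ alone to $v=2\Delta\mathbf e_i$.

The divergence from the null law to the new law is at most $17\Delta^2\tau/k\le1/8$. By Pinsker's inequality, action $i$ is now played at most $N/16+N/4\le N/2$ times in expectation. Task $p$ then has regret at least $(H-1)\Delta N/2=2T$, a contradiction. So the null regret is at least $(H-1)k/(136\Delta)\ge cH^2dN/T$.

**Part 4.** Set $\sigma\sqrt k=16\Delta$. A start state is labelled by a vector $u$ of norm $0$ or $1$. Its risky actions have $x=a-\langle a,u\rangle u$ for $a\in\{\pm1\}^k/\sqrt k$. All success probabilities then lie within $17\Delta\le1/4$ of $1/2$.

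In each task, compute $\bar v$ from that task's history under the prior $\nu_\sigma$. Start the next episode at $u=\bar v/\|\bar v\|$, or at $u=0$ if $\bar v=0$. There are finitely many histories, so finitely many start states suffice.

Compare the null with the mixture in which task $p$ alone has $v\sim\nu_\sigma$. Every available $x$ is orthogonal to $\bar v$. A risky action therefore has predictive success probability $1/2-\Delta$ in both cases. Hence *the full history has the same law under the null and under the mixture*, and $\tau$ is the same under both.

Suppose that $\tau\le k/(96\sigma^2)$. By (17), in every episode
$$\mathbb E\langle u,v\rangle^2\le\mathbb E\|\bar v\|^2+\sigma^2\le k\sigma^2/8.$$
So $v^\perp=v-\langle u,v\rangle u$ has $\mathbb E\|v^\perp\|^2\ge k\sigma^2/8$. The best risky action exceeds $1/2$ by
$$\frac{\|v^\perp\|_1}{\sqrt k}-\Delta\ \ge\ \frac{\langle v,v^\perp\rangle}{\sigma\sqrt k}-\Delta\ =\ \frac{\|v^\perp\|^2}{\sigma\sqrt k}-\Delta,$$
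which has mean at least $\Delta$. The learner's mean success probability is at most $1/2$. Its Bayes regret in task $p$ is thus at least $(H-1)\Delta N=4T$, a contradiction.

Therefore $\tau>k/(96\sigma^2)$, and the null regret is at least $c(H-1)k^2/\Delta\ge cH^2d^2N/T$. ∎

## Appendix D: Supporting Technical Lemmas

**Lemma D.1** ([25, Lemma 11]). Let $x_1,\dots,x_n\in\mathbb R^D$ have norm at most $B$, let $\lambda>0$, and let $A_i=\lambda I+\sum_{i'<i}x_{i'}x_{i'}^\top$. Then
$$\sum_i\min\{1,\|x_i\|^2_{A_i^{-1}}\}\le2D\log(1+nB^2/\lambda).$$

**Lemma D.2** ([12, Lemma D.4]). Let $\mathcal V$ be a class of functions $\mathcal S\to[0,H]$ with $\epsilon$-covering number $\mathcal N$ in the supremum norm. For adaptively collected transitions $(s_i,a_i,s_i')$ with $\|\phi_i\|\le1$, let $\Lambda_t=I+\sum_{i\le t}\phi_i\phi_i^\top$. With probability at least $1-\delta'$, for all $t$ and all $f\in\mathcal V$,
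$$\Big\|\sum_{i\le t}\phi_i\big(f(s_i')-\mathbb Pf(s_i,a_i)\big)\Big\|^2_{\Lambda_t^{-1}}\le4H^2\Big(\frac d2\log(1+t)+\log\frac{\mathcal N}{\delta'}\Big)+8t^2\epsilon^2.$$

**Lemma D.3** ([26, Theorem 4] and Bernstein's inequality). Let bars denote averages over $m\ge2$ independent copies of a variable $X$ with $|X|\le B$. For $\iota\ge1$, with probability at least $1-e^{-\iota}$,
$$|\overline X-\mathbb EX|\le C\sqrt{\overline{X^2}\,\iota/m}+CB\iota/m,\qquad\overline{X^2}\le2\mathbb EX^2+CB^2\iota/m.$$

**Lemma D.4** (Brascamp–Lieb [27]). A density proportional to $g(v)e^{-\|v\|^2/(2\sigma^2)}$, with $g$ log-concave, has covariance at most $\sigma^2I$.
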